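# Exact gain thresholds for Nash equilibrium seeking by double-integrator agents in convex potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategy-updating rule of Cai, Xiao, Wei and Fang, double-integrator agents with damping $k$ estimate each other's strategies by consensus with gain $\alpha$. We ask which gains work for all convex potential games at once. For strategies of dimension at least two, the rule converges in all these games, smooth or not, if and only if $k/\alpha$ is at least the maximum degree of the communication graph. For quadratic games, the exact threshold is instead the spectral radius of the adjacency matrix. Between the two thresholds, a locally exponentially stable Nash equilibrium can coexist with a periodic orbit. We also give game-independent gains for periodic communication with any prescribed period, and for event-triggered communication.

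## I. Introduction

In networked games, agents often see only their neighbors and must estimate the remaining strategies by consensus. The standard analysis of Nash equilibrium (NE) seeking in this setting assumes a Lipschitz, strongly monotone pseudo-gradient. It then makes consensus fast relative to the constants of the game [2], [3]. Adaptive gains remove the need to know these constants, but the assumptions remain [4], [6].

For double-integrator agents, [5] and [6] evaluate the gradient at a predicted position, which reduces the problem to first order. Cai *et al.* [1] use a subgradient at the actual position, so inertia stays in the loop. They also allow periodic and event-triggered communication. Their motivation includes piecewise smooth congestion costs, but their theorems require a Lipschitz subdifferential map, and their gains and sampling period depend on its Lipschitz constant.

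A kink behaves like an infinite Lipschitz constant. This suggests asking whether some gains make the rule of [1] work however stiff the costs are, and if so, which ones. For general strongly monotone games there are none (Remark 3). For convex potential games, we determine them exactly.

The closest results concern other information structures. Double integrators in potential games are treated in [7] through virtual couplings on the edges of the graph. With full information, momentum can destabilize quadratic games, but not those with a convex potential [8]. The instability found below occurs in potential games and is caused by the estimator. The contributions are as follows.

1) The rule converges in every convex potential game when $k\ge\alpha\bar d$, where $\bar d$ is the maximum degree. Neither differentiability nor strong monotonicity is needed. For strategies of dimension at least two, this condition is necessary on every connected graph. Hence the consensus gain needs an upper bound, and no lower bound.

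2) For quadratic potentials, the exact condition is $k\ge\alpha\rho(A)$, where $A$ is the adjacency matrix. Linearization therefore predicts the wrong threshold on every non-regular graph. We know of no earlier necessary and sufficient gain conditions for this problem.

3) For every damping and every sampling period, an explicit range of $\alpha$ works for all convex potential games. Under a growth condition, event-triggered communication preserves the whole range $k\ge\alpha\bar d$.

Summing a potential over local estimates is an idea used in [9], and our use of convexity is in the tradition of [10]. Periodic counterexamples were built by interpolation, for discrete-time systems, in [11]–[13]. The use of planar rotations follows [13].

Section II states the problem and three lemmas. Section III proves the thresholds, and Section IV treats discrete-time communication. Section V gives examples, and Section VI concludes.

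*Notations:* The graph has $N\ge2$ nodes and is undirected and connected, with weights $A=[a_{ij}]$, $a_{ij}\ge0$, $a_{ii}=0$. Let $d_i=\sum_ja_{ij}$, $\bar d=\max_id_i$, $D=\operatorname{diag}(d_i)$ and $L=D-A$. The spectral radius satisfies $\rho(A)\le\bar d$, with equality exactly for regular graphs. The matrix $R_i$ selects the $i$th block of a vector in $\mathbb R^{Nn}$. Kronecker factors $I_n$ are suppressed, $\mathbf 1$ is the all-ones vector, and $\iota=\sqrt{-1}$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Agent $i$ has strategy $x_i\in\mathbb R^n$ and cost $J_i(x_i,x_{-i})$. It keeps an estimate $\boldsymbol x^i=\operatorname{col}(x^i_1,\dots,x^i_N)$ of the profile $x$, with $x^i_i=x_i$. Put $z_i=\alpha\sum_la_{il}(x_i-x^l_i)$. The rule is

$$
\begin{aligned}
\dot x_i&=v_i,\\
\dot v_i&=-kv_i-f_i-\gamma z_i,\qquad f_i\in\partial_{x_i}J_i(\boldsymbol x^i),\\
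\dot x^i_j&=-\alpha\sum_la_{il}(x^i_j-x^l_j),\qquad j\ne i,
\end{aligned}\tag{1}
$$

with $k,\alpha>0$. The rule of [1] has $\gamma=1/k$. We allow any $\gamma\ge0$.

**Assumption 1.** $J_i(x)=\sigma_i\Phi(x)+\psi_i(x_{-i})$, where $\sigma_i>0$ and $\Phi:\mathbb R^{Nn}\to\mathbb R$ is convex with bounded sublevel sets.

These are weighted potential games [14]. Subject to coercivity, they include Cournot games with a linear price and convex production costs. They also include costs $u_i(x_i)+\sigma_ic(x)$ with convex $u_i$ and a shared convex congestion cost $c$, as in [15]. The set $\mathcal N$ of NE contains the minimizers of $\Phi$, and can be larger if $\Phi$ has kinks.

The right-hand side of (1) is upper semicontinuous with nonempty compact convex values, so local solutions exist [17].

**Definition 1.** A rule *solves* a game if every maximal solution is defined and bounded on $[0,\infty)$ and satisfies $v_i\to0$, $\boldsymbol x^i-x\to0$ for all $i$, and $\operatorname{dist}(x,\mathcal N)\to0$.

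### B. Preliminaries

Let $\delta_i=\alpha d_i$ and $w_i=v_i+z_i$. Then (1) gives

$$
\dot{\boldsymbol x}^i=\alpha\sum_la_{il}(\boldsymbol x^l-\boldsymbol x^i)+R_i^Tw_i.\tag{2}
$$

Let $e_i=\operatorname{col}(x_i-x^l_i)_{l\ne i}$ collect the errors that the other agents make about agent $i$. Let $B_i\succ0$ be $\alpha L$ with row and column $i$ deleted. Then

$$
\dot e_i=\mathbf 1v_i-B_ie_i,\qquad z_i=\mathbf 1^TB_ie_i,\qquad \mathbf 1^TB_i\mathbf 1=\delta_i.\tag{3}
$$

Assumption 1 is in force in the next two lemmas.

**Lemma 1.** Let $X(t)$ be locally Lipschitz. For almost every $t$ and every $f\in\partial_{x_i}J_i(X(t))$, there is $g\in\partial\Phi(X(t))$ with $R_ig=f/\sigma_i$ and $\frac{d}{dt}\Phi(X)=g^T\dot X$.

*Proof:* Since $\Phi$ is finite, $\partial_{x_i}\Phi=R_i\partial\Phi$ [16, Theorem 23.9], which provides $g$. The function $t'\mapsto\Phi(X(t'))-g^TX(t')$ is minimal at $t$. Its derivative there vanishes whenever $X$ and $\Phi\circ X$ are differentiable at $t$. ∎

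**Lemma 2.** Let (1) hold on $[0,\infty)$, up to bounded additive errors in its last two lines that tend to zero. Suppose that all $\boldsymbol x^i$ are bounded and $\boldsymbol x^i-x\to0$. Then $v_i\to0$ and $\operatorname{dist}(x,\mathcal N)\to0$.

*Proof:* The $f_i$ are bounded, hence so are $v_i$ and $\dot v_i$. For $l\ne i$ we have $\dot x^l_i\to0$ and $x_i-x^l_i\to0$. Thus $x_i(t+h)-x_i(t)\to0$ for each $h>0$. The bound

$$\|v_i(t)\|\le\|x_i(t+h)-x_i(t)\|/h+h\|\dot v_i\|_\infty$$

gives $v_i\to0$. By (1), $\int_t^{t+1}f_i\to0$.

Suppose that $x(t_m)\to x^*$ with $t_m\to\infty$. Then $\boldsymbol x^i\to x^*$ uniformly on $[t_m,t_m+1]$. For any $y\in\mathbb R^n$, integrate

$$\sigma_i\big(\Phi(y,\boldsymbol x^i_{-i})-\Phi(\boldsymbol x^i)\big)\ge f_i^T(y-x_i)$$

over this interval. In the limit, $\Phi(y,x^*_{-i})\ge\Phi(x^*)$, so $x^*\in\mathcal N$. ∎

For nonreal $s$, define $G(s)=(sI+\alpha L)^{-1}$ and

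$$
K_i(s)=\mathbf 1^TB_i(sI+B_i)^{-1}\mathbf 1,\qquad Z_i(s)=\frac{s+k+\gamma K_i(s)}{1+K_i(s)}.
$$

Diagonalizing $B_i$ gives

$$
K_i(s)=\sum_\nu\frac{\beta_\nu}{s+\mu_\nu},\qquad \mu_\nu>0,\quad \beta_\nu\ge0,\quad\sum_\nu \beta_\nu=\delta_i.\tag{4}
$$

Consequently, as $|s|\to\infty$,

$$
Z_i=s+k-\delta_i+O(|s|^{-1}),\qquad G=\frac Is-\frac{\alpha L}{s^2}+O(|s|^{-3}).\tag{5}
$$

**Lemma 3.** The complex signals $\boldsymbol x^i=e^{st}X^i$, $v_i=\dot x_i$, $f_i=e^{st}F_i$ satisfy the differential equations in (1) if and only if, for some $W_1,\dots,W_N$,

$$
(s+\delta_i)X^i-\alpha\sum_la_{il}X^l=R_i^TW_i,\qquad F_i=-Z_i(s)W_i.\tag{6}
$$

The first family of equations is equivalent to $X^i_j=G_{ij}W_j$. Moreover, $G_{ii}\ne0$.

*Proof:* The first family is (2), with $w_i=e^{st}W_i$. When it holds, $v_i=sG_{ii}w_i$, and (3) gives $z_i=K_iv_i$. Hence $(1+K_i)sG_{ii}=1$. The equation for $\dot v_i$ becomes $f_i=-(s+k+\gamma K_i)v_i=-Z_iw_i$. ∎

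## III. Exact Thresholds for the Continuous-Time Strategy-Updating Rule

**Theorem 1.** If $k\ge\alpha\bar d$, then (1) solves every game satisfying Assumption 1.

*Proof:* By Lemma 1, (2) and convexity,

$$
\frac d{dt}\Phi(\boldsymbol x^i)\le\alpha\sum_la_{il}\big(\Phi(\boldsymbol x^l)-\Phi(\boldsymbol x^i)\big)+\frac{f_i^Tw_i}{\sigma_i}.
$$

The first term vanishes when summed over $i$. To cancel the second, define

$$
S_i=\tfrac12\|v_i\|^2+v_i^Tz_i+\tfrac12\|B_ie_i\|^2+\tfrac{k+\gamma}2e_i^TB_ie_i.
$$

By (3) and the Cauchy–Schwarz inequality, $\|z_i\|^2\le\delta_ie_i^TB_ie_i$. Since $k\ge\delta_i$, we get $2S_i\ge\|w_i\|^2+\|B_ie_i\|^2$. Thus $S_i$ is positive definite in $(v_i,e_i)$. Using (3) and then (1),

$$
\begin{aligned}
\dot S_i&=\dot v_i^Tw_i+\delta_i\|v_i\|^2-e_i^TB_i^3e_i+(k+\gamma)\big(v_i^Tz_i-\|B_ie_i\|^2\big)\\
&=-f_i^Tw_i-(k-\delta_i)\|v_i\|^2-\gamma\|z_i\|^2-e_i^TB_i^3e_i-(k+\gamma)\|B_ie_i\|^2.
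\end{aligned}
$$

Therefore $V=\sum_i\big(\Phi(\boldsymbol x^i)-\min\Phi+S_i/\sigma_i\big)$ satisfies, almost everywhere,

$$
\dot V\le-k\sum_i\|B_ie_i\|^2/\sigma_i.\tag{7}
$$

The sublevel sets of $V$ are compact, so solutions are bounded and complete. Each $e_i$ is square integrable with bounded derivative, so $e_i\to0$. Lemma 2 completes the proof. ∎

Next, we show that one agent whose degree is too large can keep the whole network oscillating.

**Theorem 2.** Let $n\ge2$ and $k<\alpha\bar d$. There is a strongly convex $C^\infty$ function $\Phi$ with globally Lipschitz gradient such that, for $J_1=\dots=J_N=\Phi$, the unique NE is $0$ and (1) has a periodic solution in which every agent travels around a circle of positive radius.

*Proof:* It suffices to treat $n=2$, since further coordinates can be given the cost $\frac12\|\cdot\|^2$. Identify $\mathbb R^2$ with $\mathbb C$, and write $\langle g,x\rangle=\sum_j\bar g_jx_j$ on $\mathbb C^N$.

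*Step 1: the orbit.* Fix a node $o$ with $\delta_o>k$. For $s=\iota\omega$, put

$$\chi_i=s+\delta_i+\overline{Z_i(s)+G_{ii}(s)}.$$

By (5), $\chi_i\to k$ as $\omega\to\infty$. Fix $\omega>0$ with $|\chi_o|<\delta_o$.

Let $h_i$ be the number of edges on a shortest path from $i$ to $o$. For $i\ne o$, choose a neighbor $p(i)$ with $h_{p(i)}=h_i-1$. Take $\varepsilon>0$ with $\varepsilon|\chi_i|<\alpha a_{i,p(i)}$ for all $i\ne o$. Set

$$
c_o=\frac1{1-|\chi_o|/\delta_o},\qquad c_i=\varepsilon^{h_i}\ \ (i\ne o),\qquad W_i=\sqrt{c_i},\qquad X^i_j=G_{ij}W_j.
$$

*Step 2: the gradients.* Since $G$ is invertible, $X^1,\dots,X^N$ form a basis of $\mathbb C^N$. Define $g^i$ by $\langle g^i,X^i\rangle=c_i$ and, for $l\ne i$,

$$
\langle g^i,X^l\rangle=
\begin{cases}
\chi_oc_o/\delta_o,& i=o,\\
\chi_ic_i/(\alpha a_{il}),& i\ne o,\ l=p(i),\\
0,&\text{otherwise.}
\end{cases}
$$

Apply $\langle g^i,\cdot\rangle$ to the first equation in (6). This gives $\overline{g^i_i}\,W_i=(s+\delta_i-\chi_i)c_i$, that is,

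$$
g^i_i+X^i_i=-Z_iW_i.\tag{8}
$$

*Step 3: the potential.* Consider the convex functions

$$
\ell_o(x)=|\langle g^o,x\rangle|-(c_o-1),\qquad \ell_i(x)=|\langle g^i,x\rangle|\quad(i\ne o).
$$

On the circle $\Gamma_l=\{e^{\iota\theta}X^l:\theta\in\mathbb R\}$ we have $\ell_l=\varepsilon^{h_l}$. For $i\ne l$, the function $\ell_i$ vanishes on $\Gamma_l$ unless $i\ne o$ and $p(i)=l$. In that case

$$\ell_i=\varepsilon^{h_l+1}|\chi_i|/(\alpha a_{il})<\varepsilon^{h_l}.$$

Hence there is $\eta>0$ such that $\ell_l>4\eta+\max_{i\ne l}\ell_i\ge4\eta$ on $\Gamma_l$, for every $l$.

Let $U_1,\dots,U_N$ be independent random variables with a smooth even density supported in $[-\eta,\eta]$. Define

$$
M(y)=\mathbb E\max\{3\eta,\,y_1+U_1,\dots,y_N+U_N\},\qquad
\Phi(x)=M\big(\ell_1(x),\dots,\ell_N(x)\big)+\tfrac12\|x\|^2.
$$

The function $M$ is smooth, convex and nondecreasing, with bounded first and second derivatives. It does not depend on $y_i$ in the region $y_i<2\eta$. Where $\ell_i>\eta$, the function $\ell_i$ is smooth with bounded first and second derivatives. Thus $\Phi$ is smooth and strongly convex with bounded Hessian. It is even, so the unique NE is $0$.

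Near $\Gamma_i$ we have $\Phi=\ell_i+\frac12\|\cdot\|^2$, and therefore

$$\nabla\Phi(e^{st}X^i)=e^{st}(g^i+X^i).$$

By (8) and Lemma 3, $\boldsymbol x^i=e^{st}X^i$ is a solution of (1). The circle of agent $i$ has radius $|G_{ii}|W_i>0$. ∎

**Remark 1.** Both proofs use the damping one agent at a time. With individual dampings $k_i>0$ and $n\ge2$, the exact condition is therefore $k_i\ge\alpha d_i$ for all $i$, which each agent can check locally. By comparison, the gain conditions of [1, Theorem 1] can hold only if the Lipschitz constant is below $4\lambda_2/\|\mathcal R\boldsymbol L\|$, in the notation of that paper.

**Theorem 3.** Let $n\ge1$. System (1) is exponentially stable for every potential $\Phi=\frac12x^TQx$ with $Q\succ0$ and all weights $\sigma_i>0$ if and only if $k\ge\alpha\rho(A)$.

*Proof: Sufficiency.* Fix $Q$, $\sigma_i$, $\alpha$ and $\gamma$. By Theorem 1, the system matrix is Hurwitz for $k\ge\alpha\bar d$. By continuity in $k$, it suffices to exclude imaginary eigenvalues for all $k\ge\alpha\rho(A)$. An equilibrium has $v_i=0$, $e_i=0$ and $Qx=0$, so zero is not an eigenvalue.

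Suppose that $s=\iota\omega$, $\omega>0$, is an eigenvalue. Then (6) holds with $F_i=\sigma_iR_iQX^i$ and with the $X^i$ not all zero. Put $r_i=((X^i)^*QX^i)^{1/2}$. Multiplying the first equation in (6) by $(X^i)^*Q$ and using the Cauchy–Schwarz inequality gives

$$
\Big|(s+\delta_i)r_i^2+\overline{Z_i}\,\|W_i\|^2/\sigma_i\Big|\le\alpha\sum_la_{il}r_ir_l.\tag{9}
$$

Let $\vartheta=\arg(s+k)\in(0,\pi/2)$, and consider

$$
Y_i=(s+\delta_i)Z_i=(s+k+\gamma K_i)\cdot\frac{s+\delta_i}{1+K_i}.
$$

By (4), $K_i=a-\iota b$ with $a,b>0$ and $\omega b<\delta_i$. The first factor thus has argument in $(-\pi/2,\vartheta]$. The second is a positive multiple of $(\delta_i+\iota\omega)(1+a+\iota b)$, which lies in the open first quadrant. Hence $|\arg Y_i|<\pi/2+\vartheta$, which implies $|1+t\overline{Y_i}|>\cos\vartheta$ for all $t\ge0$.

If $r_i>0$, the left side of (9) equals $|s+\delta_i|\,r_i^2\,|1+t\overline{Y_i}|$ for some $t\ge0$. Sum over $i$ and use $|s+\delta_i||s+k|\ge\omega^2+k\delta_i$. This gives

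$$
\alpha r^TAr>\sum_i\frac{k|s+\delta_i|}{|s+k|}r_i^2\ge\frac{\omega^2\,k\|r\|^2+k^2\,\alpha r^TDr}{\omega^2+k^2}.
$$

However, $k\|r\|^2\ge\alpha r^TAr$ by hypothesis, and $r^TDr\ge r^TAr$ because $L\succeq0$. This is a contradiction.

*Necessity.* Let $k<\tau\alpha\rho(A)$ with $0<\tau<1$. Take $\sigma_i=1$ and

$$
Q=\omega^2\big((1-\tau)I+\tau\mathbf 1\mathbf 1^T\big).\tag{10}
$$

By Lemma 3, a nonreal $s$ is an eigenvalue whenever $P(s)=\operatorname{diag}(Z_i)+[Q_{ij}G_{ij}]$ is singular. By (5), as $\omega\to\infty$,

$$
\begin{aligned}
P(\iota\omega+\lambda)&=\big[(\iota\omega+\lambda+k)I-\alpha D\big]+\big[(\lambda-\iota\omega)I+\alpha D-\tau\alpha A\big]+O(\omega^{-1})\\
&\to(2\lambda+k)I-\tau\alpha A,
\end{aligned}
$$

locally uniformly in $\lambda$. Apply Hurwitz's theorem to the determinant. It yields eigenvalues whose real parts tend to $(\tau\alpha\rho(A)-k)/2>0$. ∎

**Corollary 1.** Let $n\ge2$ and $\alpha\rho(A)\le k<\alpha\bar d$. In every game with a strongly convex $C^2$ potential, the NE is locally exponentially stable under (1). In some such game, it is not globally attractive.

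*Proof:* Apply Theorem 3 to the linearization at the NE, and use Theorem 2. ∎

**Remark 2.** On regular graphs, Theorems 1 and 3 show that $k\ge\alpha\bar d$ is exact for $n=1$ as well. For $n=1$ on other graphs, we only locate the threshold between $\alpha\rho(A)$ and $\alpha\bar d$.

**Remark 3.** No gains solve all strongly monotone games. Let $n=1$ and $a_{12}>0$. Give each agent the cost $x_i^2/2$, and add $\beta x_1x_2$ to $J_1$ and $-\beta x_1x_2$ to $J_2$. By Lemma 3, the nonreal roots of

$$(Z_1+G_{11})(Z_2+G_{22})+\beta^2G_{12}^2=0$$

are eigenvalues. Put $s=(\beta\alpha a_{12})^{1/3}\lambda$ and let $\beta\to\infty$. By (5), the rescaled equation tends to $\lambda^2+\lambda^{-4}=0$. Its root $e^{\iota\pi/6}$ gives instability for large $\beta$.

## IV. The Strategy-Updating Rule with Discrete-Time Communication

Let $\hat{\boldsymbol x}^i$ be the estimate last broadcast by agent $i$, with a first broadcast at time zero. The sampled rule of [1] is

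$$
\begin{aligned}
\dot x_i&=v_i,\\
\dot v_i&=-kv_i-f_i-\gamma\alpha\sum_la_{il}(\hat x^i_i-\hat x^l_i),\qquad f_i\in\partial_{x_i}J_i(\boldsymbol x^i),\\
\dot x^i_j&=-\alpha\sum_la_{il}(\hat x^i_j-\hat x^l_j),\qquad j\ne i.
\end{aligned}\tag{11}
$$

### A. Periodic Communications

A stiff game can oscillate arbitrarily often within one period, so the sampling error need not be small. We use instead the fact that, between broadcasts, each agent's estimates of the others move in a straight line toward a convex combination of the broadcast values.

**Theorem 4.** Let all agents broadcast at the times $t_m=m\Delta$, and put $\kappa=\big(k+(N-1)\min\{k,\gamma\}\big)/N$. If

$$
\frac1{\alpha\bar d}>\Delta+\frac{4+\Delta\max\{k,\gamma\}}{2\kappa},\tag{12}
$$

then (11) solves every game satisfying Assumption 1.

*Proof:* Let $T_0=1/(\alpha\bar d)$ and $T_1=T_0-\Delta$. By (12), $kT_1>2$.

*Step 1: one period.* On $[t_m,t_{m+1})$, define

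$$\bar{\boldsymbol x}^i=\hat{\boldsymbol x}^i-T_0\alpha\sum_la_{il}(\hat{\boldsymbol x}^i-\hat{\boldsymbol x}^l).$$

The matrix $I-T_0\alpha L$ is doubly stochastic, so

$$
\sum_i\Phi(\bar{\boldsymbol x}^i)\le\sum_i\Phi(\hat{\boldsymbol x}^i).\tag{13}
$$

Fix $i$ and write $z_m$ for $z_i(t_m)$. Within this proof, let

$$
r=T_0-(t-t_m),\qquad \xi=(x_i-\bar x^i_i)/r,\qquad w=v_i+\xi.
$$

Then $\xi(t_m)=z_m$ and $\dot\xi=w/r$. Moreover, (11) gives

$$
\dot{\boldsymbol x}^i=\frac{\bar{\boldsymbol x}^i-\boldsymbol x^i}r+R_i^Tw,\qquad
\dot w=-f_i+\Big(\frac1r-k\Big)w+k\xi-\gamma z_m.
$$

Put $E=\sigma_i\big(\Phi(\boldsymbol x^i)-\Phi(\bar{\boldsymbol x}^i)\big)+\frac12\|w\|^2$. Lemma 1 and convexity yield

$$
\frac d{dt}\frac Er\le-\Big(kr-\frac32\Big)\|\dot\xi\|^2+(k\xi-\gamma z_m)^T\dot\xi.\tag{14}
$$

Since $\Phi$ is bounded below, Gronwall's inequality applied to $E/r+\|\xi\|^2$ excludes escape within a period. Define

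$$
q_m=T_1\big(\xi(t_{m+1}^-)-z_m\big),\qquad p_m^2=\Delta T_1^2\int_{t_m}^{t_{m+1}}\|\dot\xi\|^2\,dt\ \ge\ \|q_m\|^2.
$$

Integrating (14) and multiplying by $T_1$ gives

$$
E(t_{m+1}^-)\le\frac{T_1}{T_0}E(t_m)-\Big(k-\frac3{2T_1}\Big)\frac{p_m^2}\Delta+\frac{k\|q_m\|^2}{2T_1}+(k-\gamma)z_m^Tq_m.\tag{15}
$$

At $t_{m+1}$, the variable $w$ jumps by $u_m=z_{m+1}-z_m-q_m/T_1$. Since $T_1+\Delta=T_0$,

$$
\frac{T_1}{T_0}\|w(t_{m+1})\|^2\le\|w(t_{m+1}^-)\|^2+\frac{T_1}\Delta\|u_m\|^2.\tag{16}
$$

Now let

$$V_m=\sum_i\Big(\Phi(\boldsymbol x^i(t_m))+\frac{T_1}{2T_0\sigma_i}\|v_i(t_m)+z_i(t_m)\|^2\Big).$$

Combining (13), (15) and (16) gives $\Delta(V_{m+1}-V_m)\le\sum_i\mathcal Q_{i,m}/\sigma_i$, where, for each agent,

$$
\mathcal Q_{i,m}=-\Big(k-\frac3{2T_1}\Big)p_m^2+\frac{k\Delta}{2T_1}\|q_m\|^2+\frac{T_1}2\|u_m\|^2+(k-\gamma)\Delta z_m^Tq_m.
$$

*Step 2: summation over periods.* By its definition, $q_m=x_i(t_{m+1})-x_i(t_m)+\Delta z_m$. Hence $y_m=\operatorname{col}(x^l_i(t_m))_{l=1}^N$ obeys the linear recursion

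$$
y_{m+1}=(I-\alpha\Delta L)y_m+R_i^Tq_m,\qquad z_m=\alpha R_iLy_m.\tag{17}
$$

The nonzero eigenvalues $\nu_2,\dots,\nu_N$ of $\alpha\Delta L$ lie in $(0,2\Delta/T_0]\subset(0,2)$. Let $\pi_l$ be the squared $i$th entries of corresponding orthonormal eigenvectors. Then $\sum_l\pi_l=1-1/N$ and $\sum_l\pi_l\nu_l=\Delta\delta_i\le\Delta/T_0$. Therefore

$$\sum_l\frac{\pi_l\nu_l}{2-\nu_l}\le\frac\Delta{2T_1}.$$

The transfer function from $q$ to $\Delta z$ is

$$H(\zeta)=\sum_l\frac{\pi_l\nu_l}{\zeta-1+\nu_l},$$

and it is stable. For $|\zeta|=1$, the number $\nu/(\zeta-1+\nu)$ lies on the circle with diameter $[-\nu/(2-\nu),1]$. Its product with $\zeta-1$ lies on the circle with diameter $[0,2\nu/(2-\nu)]$. Consequently,

$$
-\frac\Delta{2T_1}\le\operatorname{Re}H\le1-\frac1N,\qquad
\Big|\frac{(\zeta-1)H}\Delta-\frac1{T_1}\Big|\le\frac1{T_1}.
$$

The expression inside the modulus is the causal transfer function from $q$ to $u$.

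Apply Parseval's identity to the input $q$ truncated to $m<M$, and let $P_M^2=\sum_{m<M}p_m^2$. The free responses of $z$ and $u$ in (17) are square summable, so they contribute at most $C(1+P_M)$, with $C$ independent of $M$. Treating $\gamma\le k$ and $\gamma\ge k$ separately, we obtain

$$
\sum_{m<M}\mathcal Q_{i,m}\le-\Big(\kappa-\frac{4+\Delta\max\{k,\gamma\}}{2T_1}\Big)P_M^2+C(1+P_M).
$$

*Step 3: convergence.* The bracket is positive by (12), and $V_M$ is bounded below. Hence $V_M$ and every agent's $P_M$ are bounded. The broadcast estimates are therefore bounded, and $p_m,q_m\to0$. By (17), $Ly_m\to0$, so $z_m\to0$ and $\bar{\boldsymbol x}^i-\hat{\boldsymbol x}^i\to0$.

Within a period, $\|\xi-z_m\|\le p_m/T_1$, and $\boldsymbol x^i_{-i}$ lies between $\hat{\boldsymbol x}^i_{-i}$ and $\bar{\boldsymbol x}^i_{-i}$. Thus $\boldsymbol x^i-\hat{\boldsymbol x}^i\to0$, and Lemma 2 applies. ∎

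**Remark 4.** For any $k$ and $\Delta$, condition (12) holds for all small $\alpha$. For the rule of [1] with $k=1$, it reads $\alpha\bar d<2/(4+3\Delta)$. This involves neither the game, nor $N$, nor the algebraic connectivity.

### B. Event-Triggered Communications

We use decaying thresholds as in [18]. For arbitrary $\eta,b>0$, let

$$
t^i_{m+1}=\inf\{t>t^i_m:\ \|\hat{\boldsymbol x}^i-\boldsymbol x^i(t)\|\ge\eta e^{-bt}\}.\tag{18}
$$

**Theorem 5.** Let Assumption 1 hold and $k\ge\alpha\bar d$. Suppose there is $C$ such that $\|g\|\le C(1+\Phi(x)-\min\Phi)$ for all $x$ and all $g\in\partial\Phi(x)$. Then (11) with (18) has no Zeno behavior and solves the game.

*Proof:* System (11) is (1) with additive errors of size $O(e^{-bt})$. By Lemma 1, the growth condition and the positive definiteness of $S_i$, these errors add at most $C'e^{-bt}(1+V)$ to the right side of (7). Gronwall's inequality bounds $V$ uniformly on the interval of existence.

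Hence $\|\dot{\boldsymbol x}^i\|\le C''$, and $t^i_{m+1}-t^i_m\ge\eta e^{-bt^i_{m+1}}/C''$. Events cannot accumulate at a finite time, so the solution is complete. Integrating the perturbed inequality (7) shows that each $e_i$ is square integrable. Its derivative is bounded, so $e_i\to0$, and Lemma 2 applies. ∎

The agents need not know $C$. The growth condition holds whenever the subgradients grow at most linearly, because a coercive convex function grows at least linearly.

## V. Examples

The following examples are evaluated analytically.

*Two agents.* For $a_{12}=1$ and the game (10), the symmetric and antisymmetric modes have characteristic polynomials

$$
s^3+(k+\alpha)s^2+\big(\omega^2+(k+\gamma)\alpha\big)s+\alpha\omega^2(1\pm\tau).
$$

By the Routh criterion, stability is equivalent to $\omega^2(\tau\alpha-k)<\alpha(k+\alpha)(k+\gamma)$. This holds for all $\omega>0$ and $\tau\in(0,1)$ exactly when $k\ge\alpha$, in agreement with Theorem 3.

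*Cournot competition on a ring.* The simulations in [1] use a ring of five agents with $k=4$, $\gamma=1/4$ and $\alpha=5$. Here $\rho(A)=\bar d=2$. Consider instead the market with price $p_0-\beta\sum_jx_j$ and constant marginal costs. After a translation it has the form (10), with $\tau=1/2$ and $\omega^2=2\beta$. Since $\tau\alpha\rho(A)=5>k$, these gains are unstable for large $\beta$.

Lowering $\alpha$ to $2$ solves every game satisfying Assumption 1. With period $\Delta=0.1$, Theorem 4 gives the same guarantee for $\alpha<1/4.6$.

*A star.* With unit weights and $100$ leaves, $\rho(A)=10$ and $\bar d=100$. Quadratic games need only $k\ge10\alpha$. Planar agents need $k\ge100\alpha$ to solve all smooth, strongly convex potential games.

## VI. Conclusions

For the rule of [1], convergence across convex potential games is decided by the ratio of damping to consensus gain. The threshold is the maximum degree for general potentials when $n\ge2$, and the adjacency spectral radius for quadratic potentials. Game-independent tuning remains possible with discrete-time communication.

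Condition (12) is only shown to be sufficient, and Theorem 5 gives no uniform lower bound on inter-event times. The exact sampled-data region remains open, as does the threshold for scalar strategies on non-regular graphs.
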